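# Expanders in uniformly convex spaces and the failure of differentially private convex risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized risk minimization in a Banach space of functions is stable whenever the squared norm is $\gamma$-strongly convex. The extreme value $\gamma=2$ characterizes Hilbert spaces, where differentially private learning is possible at dimension-free rates. We show that no smaller value suffices. For every $\gamma<2$ there is a space with $\gamma$-strongly convex squared norm in which no $(\epsilon,\delta)$-private algorithm with $m$ examples can guarantee correlation above $m\delta$ with the labels, even when the margin is arbitrarily close to $1$. The main step is geometric: regular graphs of fixed degree and growing girth embed coarsely in this uniformly convex space. In particular, not every expander is a super-expander.

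**Keywords:** differential privacy; convex risk minimization; strong convexity; expander; coarse embedding

## 1 Introduction

A standard way to design a private learning algorithm is to stabilize empirical risk minimization (ERM) with a strongly convex regularizer, and then to randomize its output (Chaudhuri *et al.* 2011 [1]). Privacy is meant in the following sense, which goes back to Dwork *et al.* 2006 [2].

**Definition 1** A randomized algorithm $\mathcal A$ on $Z^m$ is $(\epsilon,\delta)$-differentially private if
$$\Pr\{\mathcal A(\mathbf z)\in\mathcal O\}\le e^\epsilon\Pr\{\mathcal A(\bar{\mathbf z})\in\mathcal O\}+\delta$$
for all events $\mathcal O$ and all samples $\mathbf z,\bar{\mathbf z}$ that differ in one entry.

Nie and Wang 2017 [3] sought to base private kernel learning on convexity alone. They bounded the perturbation of regularized ERM for non-differentiable losses, added a scalar Laplace variable to the minimizer, and derived dimension-free rates. A scalar variable protects one function value, as in private prediction (Dwork and Feldman 2018 [4]). It does not protect the function, because all differences $f(x)-f(x')$ are released exactly. In Hilbert spaces one can use Gaussian noise instead [5–7], or random projections when $\delta=0$ [8].

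These mechanisms rely on the inner product, whereas the perturbation bound of [3] does not. That bound holds in every Banach space of functions whose squared norm is strongly convex. We ask whether such a space always admits some private learning algorithm.

For general norms, the algorithms of Gopi *et al.* 2022 [9] have errors that grow with the dimension. Strong convexity also implies online learnability. This is equivalent to private learnability for binary classes (Alon *et al.* 2022 [10]), and implies it for real-valued classes under a growth condition (Golowich 2021 [11]). The closest negative result is the recent preprint [12], which uses random graphs to separate online from private learnability outside the setting of [10]. Our question is more restrictive: the class must be a whole unit ball, and strong convexity is measured in the norm of that same ball.

This restriction leads to a problem in metric geometry. A sequence of expanders is a *super-expander* if it embeds coarsely in no uniformly convex Banach space. Such sequences were constructed by Lafforgue 2008 [13] and by Mendel and Naor 2014 [14]. Large classes of uniformly convex spaces contain no expanders at all (Ozawa 2004 [15], Pisier 2010 [16]). To our knowledge, it has remained open whether every expander is a super-expander; see [14, 16].

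Our contribution is a negative answer to both questions. Theorem 1 places graphs of large girth in normed spaces whose strong convexity constant is arbitrarily close to that of Hilbert space. Theorem 2 deduces that, in the resulting space, no private algorithm has a better worst-case guarantee than occasionally publishing a record.

Three earlier ideas enter the proofs. The operators $(I-\zeta P)^{-1}$ on a tree, and their behavior under a change of orientation, come from Pytlik and Szwarc 1986 [17]. Renorming by martingales is due to Pisier 1975 [18]. The Ramsey argument for the interior point problem follows [10, 19, 20].

## 2 Perturbation analysis for ERM in Banach spaces

Let $X$ be a compact metric space, $Y=\{-1,1\}$ and $Z=X\times Y$. Let $\mathcal B$ be a Banach space of continuous functions on $X$ with $\|f\|_\infty\le\|f\|$. Its squared norm is *$\gamma$-strongly convex* if, for $f,g\in\mathcal B$ and $t\in[0,1]$,
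$$\|tf+(1-t)g\|^2\le t\|f\|^2+(1-t)\|g\|^2-\frac\gamma2t(1-t)\|f-g\|^2. \tag{1}$$
Such a space is uniformly convex.

Taking $g=0$ shows that $\gamma\le2$. If $\gamma=2$, then $\|f+g\|^2+\|f-g\|^2\le2\|f\|^2+2\|g\|^2$. Applying this to $f+g$ and $f-g$ gives the reverse inequality, so $\mathcal B$ is a Hilbert space.

Let the loss $L(\cdot,y)$ be nonnegative, convex and $C_L$-Lipschitz. For a distribution $\rho$ and a sample $\mathbf z\sim\rho^m$, write $\mathcal E$ and $\mathcal E_{\mathbf z}$ for the expected and empirical risks, and put
$$f_{\mathbf z}=\arg\min_{f\in\mathcal B}\ \mathcal E_{\mathbf z}(f)+\lambda\|f\|^2. \tag{2}$$
The minimizer exists because (1) makes minimizing sequences Cauchy. For comparison with Theorem 2, we record what the arguments of [3, 21] give here.

**Proposition 1** *Assume* (1). *If $\mathbf z,\bar{\mathbf z}$ differ in one entry, then $\|f_{\mathbf z}-f_{\bar{\mathbf z}}\|\le 2C_L/(\lambda\gamma m)$. Moreover,*
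$$\mathbb E\,\mathcal E(f_{\mathbf z})\le\inf_{f\in\mathcal B}\big\{\mathcal E(f)+\lambda\|f\|^2\big\}+\frac{2C_L^2}{\lambda\gamma m}.$$

*Proof* Each objective exceeds its minimum by at least $\lambda\gamma/2$ times the squared distance to its minimizer. Evaluating each objective at the other minimizer and adding gives
$$\lambda\gamma\|f_{\mathbf z}-f_{\bar{\mathbf z}}\|^2\le\frac{2C_L}m\|f_{\mathbf z}-f_{\bar{\mathbf z}}\|_\infty.$$
This proves the first claim. Exchanging a sample point with an independent copy then gives $\mathbb E[\mathcal E(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_{\mathbf z})]\le2C_L^2/(\lambda\gamma m)$. Finally, $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f)+\lambda\|f\|^2$ for each fixed $f$. □

## 3 Construction of the hypothesis space

Fix $\gamma\in(0,2)$ and integers $\Delta\ge3$, $R\ge1$. Let $G$ be a finite connected $\Delta$-regular graph with vertex set $V$ and path metric $d$. Denote the standard basis of $\mathbb R^V$ by $(e_v)$.

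We build a norm on $\mathbb R^V$ in three steps. First, each way of orienting $G$ locally like a tree gives a Hilbert norm on sparse vectors, and these norms nearly agree. Second, a martingale bounded in $\ell_p$, with $p<2$, is sparse up to a small $\ell_2$ error, so it can be followed in one Hilbert norm. Third, the resulting martingale inequality gives strong convexity.

### 3.1 Local Hilbert norms

Choose $\beta\in(0,1/2]$ with $(1+128\beta)\gamma\le2$, and set
$$p=2-\beta,\qquad K=1+\beta/8,\qquad r=1-\frac1{4R}.$$
Let $D\subset\mathbb C$ be a convex open neighborhood of $[0,r]$ whose closure lies in the open unit disc. Take it so thin that
$$\sup_{\zeta\in D}\frac{2|\operatorname{Im}\zeta|}{1-|\zeta|}\le\frac\beta8,\qquad \int_D\Big(1+\frac{|1-\zeta|^2}{1-|\zeta|^2}\Big)\,dA\le1. \tag{3}$$
Let $\mu$ be area measure on $D$ plus a unit mass at $r$.

For an integer $\ell\ge1$ and $a\in\mathbb C[\zeta]/(\zeta^\ell)$, put $|a|_\ell=\inf\|q\|_{L^2(\mu)}$. The infimum is over bounded holomorphic functions $q$ on $D$ whose Taylor series at $0$ equals $a$ modulo $\zeta^\ell$. This quotient of an inner product norm is nondegenerate by Cauchy's estimates. Hence
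$$H=\big(\mathbb C[\zeta]/(\zeta^\ell)\big)^V,\qquad\|F\|_H^2=\sum_{v\in V}|F(v)|_\ell^2,$$
is a Hilbert space. Matrices acting on $H$ are always expanded modulo $\zeta^\ell$.

**Lemma 1**

(a) *There is $\ell\ge R$ such that $|\zeta^k|_\ell\ge1/2$ for $0\le k<R$.*

(b) *For every permutation matrix $S$, the operator $U=(I-\zeta S)^{-1}(I-\zeta S^{-1})$ has norm at most $K$ on $H$.*

*Proof* (a) Fix $k<R$. Choose representatives $q_\ell$ of $\zeta^k$ with $\|q_\ell\|_{L^2(\mu)}\le|\zeta^k|_\ell+1/\ell$. They are bounded in $L^2(D)$, so they form a normal family. Every subsequential limit has the Taylor series $\zeta^k$ at $0$, and thus equals $\zeta^k$ on $D$. Therefore $q_\ell(r)\to r^k$, and $\liminf_\ell|\zeta^k|_\ell\ge r^k\ge3/4$.

(b) Fix $\zeta\in D$. The matrix $U(\zeta)$ is normal, with eigenvalues $(1-\zeta\bar w)/(1-\zeta w)$ where $|w|=1$. We have
$$|1-\zeta\bar w|=|1-\bar\zeta w|\le|1-\zeta w|+2|\operatorname{Im}\zeta|,$$
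so $\|U(\zeta)\|\le K$ by (3). If the vector of functions $q$ represents $F$, then $U(\zeta)q(\zeta)$ represents $UF$. Integrate and take the infimum over $q$. □

Fix $\ell$ as in (a). It does not depend on $G$.

A *pointer map* is a map $\pi:V\to V$ that sends each vertex to a neighbor. A vertex $v$ is *coherent* for $\pi$ if, for each neighbor $w$, exactly one of $\pi(v)=w$ and $\pi(w)=v$ holds. Let $V_\pi(j)$ be the set of vertices whose closed ball of radius $j$ consists of coherent vertices. Define $P_\pi e_v=e_{\pi(v)}$ and, for $f\in\mathbb R^V$,
$$J_\pi f=(I-\zeta P_\pi)^{-1}f=\sum_{k<\ell}\zeta^kP_\pi^kf,\qquad M(f)=\max_\pi\big\|\mathbf 1_{V_\pi(2\ell)}J_\pi f\big\|_H.$$
Then $M$ is a seminorm. Since $\|P_\pi\|_{2\to2}\le\sqrt\Delta$,
$$M(f)\le C_0\|f\|_2,\qquad C_0=\sum_{k<\ell}|\zeta^k|_\ell\,\Delta^{k/2}. \tag{4}$$

**Lemma 2** *If $f$ is supported in $V_\pi(3\ell)$, then $\|J_\pi f\|_H\le M(f)\le K\|J_\pi f\|_H$.*

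*Proof* For every pointer map $\sigma$, the vector $J_\sigma f$ is supported in $V_\pi(2\ell)$. Taking $\sigma=\pi$ gives the lower bound. For the upper bound, fix $\sigma$ and write $V(j)=V_\pi(j)\cap V_\sigma(j)$. We must estimate $J_\sigma f$ on $V(2\ell)$.

Let $B=\{v:\pi(v)\ne\sigma(v)\}$. The pairs $(v,w)\in B\times B$ with $\sigma(v)=w$ and $\pi(w)=v$ form the graph of a partial injection. Extend it to a permutation $\psi$ of $B$, and let $\psi$ fix every vertex outside $B$. Put $Se_v=e_{\psi(v)}$.

Suppose that $v\in B$ is coherent for both maps, and let $w=\sigma(v)$. Coherence gives $\pi(w)=v$ and $\sigma(w)\ne v$. Thus $w\in B$ and $\psi(v)=w$. Together with the symmetric argument, this shows that for such $v$
$$\sigma(v)=\psi(v)\in B,\qquad\pi(v)=\psi^{-1}(v)\in B. \tag{5}$$

Now compare the operators
$$\Theta=(I-\zeta P_\sigma)^{-1}(I-\zeta P_\pi)=I+\sum_{k=0}^{\ell-2}\zeta^{k+1}P_\sigma^k(P_\sigma-P_\pi),$$
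$$U=(I-\zeta S)^{-1}(I-\zeta S^{-1})=I+\sum_{k=0}^{\ell-2}\zeta^{k+1}S^k(S-S^{-1}).$$
We claim that $\Theta e_v=Ue_v$ for $v\in V(\ell)$. If $v\notin B$, both sides equal $e_v$. If $v\in B$, apply (5) repeatedly; every vertex encountered is within distance $\ell$ of $v$.

Let $F=\mathbf 1_{V(\ell)}J_\pi f$. We have $J_\sigma f=\Theta J_\pi f$, and the entries of $\Theta$ vanish between vertices at distance $\ell$ or more. Hence on $V(2\ell)$ the vector $J_\sigma f$ agrees with $\Theta F=UF$. By Lemma 1(b), $\|UF\|_H\le K\|J_\pi f\|_H$. □

A suitable pointer map can be chosen online, without revising earlier choices.

**Lemma 3** *Let $s\ge2$, and suppose that $G$ has girth at least $100\ell2^s$. There is a rule assigning a pointer map $\pi_j$ to each list of vertices $c_1,\dots,c_j$, $j\le s$, such that*
$$c_i\in V_{\pi_j}(3\ell)\quad\text{and}\quad J_{\pi_j}e_{c_i}=J_{\pi_i}e_{c_i}\qquad(i\le j).$$

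*Proof* Put $r_j=10\ell2^{s-j}$. The girth is at least $10r_0$, so balls of radius $4r_0$ induce trees.

We divide the listed vertices into groups. If $c_j$ is within distance $r_j$ of an earlier vertex, it joins that vertex's group. Otherwise it starts a new group, to which we assign a *target* at distance $2r_0$ from $c_j$. Since $r_{j-1}-r_j=r_j$, induction shows that different groups are more than $r_j\ge10\ell$ apart after step $j$. Each group stays within distance $r_2+\dots+r_s<r_0/2$ of its first vertex.

The $(3\ell+1)$-neighborhoods of the groups are therefore disjoint. A vertex in one of them lies at distance between $r_0$ and $3r_0$ from the corresponding target. Exactly one of its neighbors is closer to that target, and the others are farther. Let $\pi_j$ point to the closer neighbor, and define it arbitrarily outside these neighborhoods.

All vertices within distance $3\ell$ of the list are then coherent. The pointers in these neighborhoods do not change at later steps, which gives the second assertion. □

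### 3.2 A martingale inequality

Define a norm on $\mathbb R^V$ by
$$N(f)^2=\|f\|_p^2+M(f)^2.$$
Choose first $\tau>0$ and then $s\ge2$ so that
$$\nu:=\big(\tau^{2-p}+2\tau^{-p}/s\big)^{1/2}\le\frac\beta{24C_0}.$$
Put $g_0(\gamma,\Delta,R)=100\ell2^s$, and assume from now on that $G$ has girth at least this number.

A *dyadic martingale* is a finite sequence $f_t=f_{t-1}+\xi_tg_t$, $1\le t\le T$, in $\mathbb R^V$. Here $f_0$ is constant and the $\xi_t$ are independent uniform signs. Each $g_t$ is *predictable*, that is, a function of $\xi_1,\dots,\xi_{t-1}$.

**Lemma 4** *If a dyadic martingale satisfies $N(f_t)\le\Lambda$ for all $t$ and all outcomes, then*
$$N(f_0)^2+\sum_t\mathbb EN(g_t)^2\le\mathbb EN(f_T)^2+3\beta\Lambda^2.$$

*Proof* By scaling, let $\Lambda=1$. Multiplying the process by a further independent sign turns $f_0$ into a first increment, so we may assume that $f_0=0$. The proof has three steps.

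(1) *Sparse approximation.* For $u\in V$, let $t_u$ be the first $t$ with $|f_{t-1}(u)|+|g_t(u)|>\tau$, and let $t_u=\infty$ if there is none. Call $u$ *heavy* if $t_u<\infty$. Both $t_u$ and $t_u-1$ are stopping times. Given $t_u=t$, we have $|f_t(u)|>\tau$ with probability at least $1/2$. Optional stopping for the submartingale $|f_t(u)|^p$ gives
$$\Pr\{t_u<\infty\}\le2\tau^{-p}\,\mathbb E|f_T(u)|^p.$$
Since $\|f_T\|_p\le1$, the probability of more than $s$ heavy vertices is at most $2\tau^{-p}/s$. Also $|f_t(u)|\le\tau$ for $t<t_u$, so optional stopping gives
$$\sum_u\mathbb E|f_{(t_u-1)\wedge T}(u)|^2\le\tau^{2-p}\sum_u\mathbb E|f_T(u)|^p\le\tau^{2-p}.$$

List the heavy vertices by increasing $t_u$, breaking ties in a fixed order, and retain at most the first $s$. Let $W_t$ be the list of retained vertices with $t_u\le t$. It is predictable. Put
$$\tilde g_t=\mathbf 1_{W_t}g_t,\qquad\tilde f=\sum_t\xi_t\tilde g_t.$$
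The $u$-coordinate of $f_T-\tilde f$ is $f_{(t_u-1)\wedge T}(u)$, unless $u$ is heavy and not retained. In that case it is $f_T(u)$. Since $\|f_T\|_2\le1$, the preceding bounds and orthogonality give
$$\sum_t\mathbb E\|g_t-\tilde g_t\|_2^2=\mathbb E\|f_T-\tilde f\|_2^2\le\nu^2. \tag{6}$$

(2) *The seminorm $M$.* Let $\pi$ be the pointer map that Lemma 3 assigns to $W_T$. Although $\pi$ depends on the whole path, that lemma shows that $J_\pi\tilde g_t$ is determined by $W_t$ and $g_t$. It is therefore predictable, and orthogonality in $H$ gives
$$\sum_t\mathbb E\|J_\pi\tilde g_t\|_H^2=\mathbb E\|J_\pi\tilde f\|_H^2.$$
The vectors $\tilde g_t$ and $\tilde f$ are supported in $V_\pi(3\ell)$. By Lemma 2,
$$\sum_t\mathbb EM(\tilde g_t)^2\le K^2\,\mathbb EM(\tilde f)^2.$$
Let $a=(\mathbb EM(f_T)^2)^{1/2}\le1$. Minkowski's inequality, (4) and (6) yield
$$\Big(\sum_t\mathbb EM(g_t)^2\Big)^{1/2}\le K(a+C_0\nu)+C_0\nu\le a+\beta/4.$$
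Consequently $\sum_t\mathbb EM(g_t)^2\le\mathbb EM(f_T)^2+\beta$.

(3) *The $\ell_p$ norm.* For $1<p\le2$, Ball *et al.* 1994 [22] proved that
$$\|f\|_p^2+(p-1)\|g\|_p^2\le\tfrac12\big(\|f+g\|_p^2+\|f-g\|_p^2\big).$$
Summing along the martingale gives
$$\sum_t\mathbb E\|g_t\|_p^2\le(1-\beta)^{-1}\mathbb E\|f_T\|_p^2\le\mathbb E\|f_T\|_p^2+2\beta.$$
Adding the bound of step (2) completes the proof. □

**Proposition 2** *Every dyadic martingale satisfies*
$$\frac\gamma2\Big(N(f_0)^2+\sum_t\mathbb EN(g_t)^2\Big)\le\mathbb EN(f_T)^2.$$

*Proof* Put $\Lambda_t=\max_{1\le i\le t}\max_\pm N(f_{i-1}\pm g_i)$. This sequence is predictable and nondecreasing, and $\Lambda_t$ bounds both $N(f_{t-1})$ and $N(f_t)$. For $k\in\mathbb Z$, let $I_k$ be the interval of times with $2^{k-1}<\Lambda_t\le2^k$.

Condition on the history just before $I_k$ begins, and apply Lemma 4 to the martingale stopped at the end of $I_k$. We get
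$$\mathbb E\sum_{t\in I_k}\big[N(g_t)^2-N(f_t)^2+N(f_{t-1})^2\big]\le3\beta\,4^k\Pr\{I_k\ne\emptyset\}.$$
Times with $\Lambda_t=0$ contribute nothing, and $\sum_{k:I_k\ne\emptyset}4^k\le\frac{16}3\Lambda_T^2$. Summing over $k$ gives
$$N(f_0)^2+\sum_t\mathbb EN(g_t)^2\le\mathbb EN(f_T)^2+16\beta\,\mathbb E\Lambda_T^2.$$

At the first time that $\Lambda_t$ exceeds a given level, $N(f_t)$ exceeds it with conditional probability at least $1/2$. Together with Doob's inequality, this gives
$$\mathbb E\Lambda_T^2\le2\,\mathbb E\max_tN(f_t)^2\le8\,\mathbb EN(f_T)^2.$$
The claim follows from $(1+128\beta)\gamma\le2$. □

### 3.3 The strongly convex norm

**Theorem 1** *Let $0<\gamma<2$, $\Delta\ge3$ and $R\ge1$. For every finite connected $\Delta$-regular graph $G$ of girth at least $g_0(\gamma,\Delta,R)$, there is a norm on $\mathbb R^V$ that satisfies* (1) *and*
$$\tfrac14\sqrt{\gamma\min\{d(u,v),R\}}\le\|e_u-e_v\|\le3\,d(u,v)\qquad(u,v\in V). \tag{7}$$

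*Proof* Define
$$\Omega(f)=\inf\Big\{\mathbb EN(f_T)^2-\frac\gamma2\sum_t\mathbb EN(g_t)^2\Big\},$$
where the infimum is over all dyadic martingales starting at $f$. Proposition 2 and the constant martingale give
$$\tfrac\gamma2N(f)^2\le\Omega(f)\le N(f)^2. \tag{8}$$
Also $\Omega(af)=a^2\Omega(f)$ for real $a$. Joining martingales that start at $f+g$ and $f-g$ by an initial step from $f$ gives
$$\Omega(f)+\tfrac\gamma2N(g)^2\le\tfrac12\big(\Omega(f+g)+\Omega(f-g)\big). \tag{9}$$
Thus $\Omega$ is midpoint convex and locally bounded, hence convex and continuous. It follows that $\|f\|=\Omega(f)^{1/2}$ is a norm. By (8) and (9), the continuous function
$$t\mapsto\|tf+(1-t)g\|^2-\tfrac\gamma2t^2\|f-g\|^2$$
is midpoint convex, and so convex. This is (1).

To prove (7), let $u\ne v$ and take the pointer map $\pi$ constructed in Lemma 3 for the list $u,v$. The vector $J_\pi e_u$ has entries $1,\zeta,\dots,\zeta^{\ell-1}$ along the geodesic from $u$ to its target.

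If $u,v$ are adjacent, we may suppose by symmetry that $\pi(u)=v$. The entries of $J_\pi(e_u-e_v)$ are then $1$ and $\zeta^k(\zeta-1)$, $0\le k<\ell$. By (3),
$$\|J_\pi(e_u-e_v)\|_H^2\le\int\Big(1+\frac{|1-\zeta|^2}{1-|\zeta|^2}\Big)d\mu\le3.$$
Lemma 2 gives $N(e_u-e_v)^2\le4+3K^2\le9$. The upper bound in (7) follows from (8) and the triangle inequality.

For the lower bound, suppose first that $u,v$ belong to the same group. Their geodesics to the target merge after $a$ and $b$ steps, where $a+b\ge d(u,v)$. Hence one of them begins with at least $d(u,v)/2$ vertices that are not on the other. If they belong to different groups, $J_\pi e_u$ and $J_\pi e_v$ have disjoint supports. In both cases $J_\pi(e_u-e_v)$ has an entry $\pm\zeta^k$ for every $k<\min\{d(u,v)/2,R\}$. Lemmas 1(a) and 2 give
$$M(e_u-e_v)^2\ge\tfrac18\min\{d(u,v),R\}.$$
Now apply (8). □

Let $\mathcal B_\gamma$ be the $\ell_2$-sum of these spaces over all admissible triples $(\Delta,R,G)$. There are countably many, so $\mathcal B_\gamma$ is separable. Summing (1) over the components shows that $\mathcal B_\gamma$ satisfies (1).

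Let $X$ be the unit ball of $\mathcal B_\gamma^*$ with the weak-star topology. It is compact and metrizable. With $f(x):=x(f)$, the space $\mathcal B_\gamma$ consists of continuous functions on $X$, and $\|f\|_\infty=\|f\|$. Proposition 1 therefore applies to it.

## 4 Error analysis for private algorithms

We shall draw examples along a random walk in an expander. A useful hypothesis will reveal a time between the earliest and latest sampled times. A private algorithm can do this with probability at most about $m\delta$.

### 4.1 Interior points and small sets

The first lemma is a version of the interior point lower bound of [19, 20]. We prove it in order to obtain the exact dependence on $\delta$. Write $[n]=\{1,\dots,n\}$.

**Lemma 5** *Given $m\ge1$, $\epsilon\ge0$ and $\eta>0$, there is $n$ with the following property. For every $(\epsilon,\delta)$-differentially private $\mathcal T:[n]^m\to[n]\cup\{\infty\}$, there is a nonempty $I\subset[n]$ such that, for independent uniform $t_1,\dots,t_m\in I$,*
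$$\Pr\{\min_it_i\le\mathcal T(\mathbf t)\le\max_it_i\}\le m\delta+\eta.$$

*Proof* Permuting the input at random preserves both privacy and the probability in question, so we may assume that $\mathcal T$ is symmetric. Let $k$ be a large integer. Color each set $A=\{a_0<\dots<a_m\}$ by the vector
$$\big(\lfloor k\Pr\{\mathcal T(A\setminus\{a_j\})\le a_j\}\rfloor\big)_{j=0}^m.$$
For large $n$, Ramsey's theorem gives a homogeneous set $I'$ of size $3k+m$. Thus there are numbers $q_0,\dots,q_m$ with
$$q_j\le\Pr\{\mathcal T(A)\le a\}\le q_j+1/k$$
whenever $A\subset I'$ has $m$ elements and $a\in I'\setminus A$ exceeds exactly $j$ of them.

Fix $j\in[m]$. Keep the $j-1$ smallest and the $m-j$ largest elements of $I'$. From the rest choose $a_1<b_1<c_1<\dots<a_k<b_k<c_k$. Let $A_i$ consist of the kept elements and $b_i$. The intervals $(a_i,c_i]$ are disjoint, so one of them has probability at most $1/k$ under $\mathcal T(A_1)$. For that $i$, privacy gives
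$$q_j-q_{j-1}-1/k\le\Pr\{\mathcal T(A_i)\in(a_i,c_i]\}\le e^\epsilon/k+\delta.$$
Hence $q_m-q_0\le m\delta+m(1+e^\epsilon)/k$.

Let $I$ be $I'$ without its two extreme elements. For distinct inputs from $I$, the probability in the lemma is at most $q_m+1/k-q_0$. Two inputs coincide with probability at most $m^2/k$. A sufficiently large $k$ proves the claim. □

**Lemma 6** *Let $Q$ be a symmetric stochastic matrix on a finite set $\mathcal V$, with $\ell_2$ norm at most $\theta$ on vectors of mean zero. Let $A\subset\mathcal V$ have density at most $\alpha$, and put $\omega=\theta+2\alpha$. There is a function $\operatorname{rk}:\mathcal V\to\{0,1,\dots\}$, positive on $A$, such that*
$$Q\big(w,\{w':\operatorname{rk}(w')\ge\max(\operatorname{rk}(w),1)\}\big)\le\omega\qquad(w\in\mathcal V).$$

*Proof* We may assume that $A\ne\emptyset$. Splitting $\mathbf 1_B$ into its mean and its mean-zero part shows that
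$$\sum_{w\in B}Q(w,B)\le\omega|B|\qquad\text{whenever }|B|\le2|A|. \tag{10}$$
Starting from $B=A$, repeatedly add an outside point $w$ with $Q(w,B)>\omega$. By symmetry, each addition increases the left side of (10) by more than $2\omega$. So $|A|$ additions would contradict (10), and the process stops at a set of size less than $2|A|$.

Give rank $0$ to all points outside this set. By (10), we can then repeatedly remove from the remaining set $B$ a point $w$ with $Q(w,B)\le\omega$. Assign the ranks $1,2,\dots$ in the order of removal. □

### 4.2 Total error bound

We use the Ramanujan graphs of Lubotzky *et al.* 1988 [23]. For every prime $q\equiv1\pmod4$, there are finite connected non-bipartite $(q+1)$-regular graphs of arbitrarily large girth whose random walk matrices have norm at most $2\sqrt q/(q+1)$ on vectors of mean zero.

**Theorem 2** *Let $0<\gamma<2$, and let $\mathcal B_\gamma$ and $X$ be as above. Let $m\ge1$, $\epsilon,\delta\ge0$ and $0<\eta<1$. Suppose that $\mathcal A$ is an $(\epsilon,\delta)$-differentially private algorithm on $Z^m$ whose output is an arbitrary function $h:X\to[-1,1]$. Then there are a finitely supported distribution $\rho$ and $f^*\in\mathcal B_\gamma$ such that*
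$$\|f^*\|=1,\qquad yf^*(x)\ge1-\eta\quad\rho\text{-almost surely},$$
*and yet*
$$\mathbb E_{\mathbf z\sim\rho^m,\ h\sim\mathcal A(\mathbf z)}\int_Zyh(x)\,d\rho\le m\delta+\eta.$$

*Proof* It suffices to obtain $m\delta+5\eta$ in the last bound. Make the following choices in order:

- $n$ is given by Lemma 5.
- $\theta>0$ is so small that $\omega=\theta+2\theta^2/\eta^2$ satisfies $n\omega\le\eta$.
- $R$ is so large that $48n/\sqrt{\gamma R}\le\eta$.
- $G$ is a Ramanujan graph of some degree $\Delta$, with spectral bound $\theta$, girth at least $g_0(\gamma,\Delta,R)$, and $\Delta^R\le\eta|V|$.

Regard the space of Theorem 1 for $(\Delta,R,G)$ as a subspace of $\mathcal B_\gamma$.

(1) *The examples.* Let $\mathcal V=V\times V$, and let $Q$ move the two coordinates by independent random walk steps. Its norm on vectors of mean zero is at most $\theta$. By the Hahn–Banach theorem, choose $\phi_{(a,b)}\in X$ with
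$$\phi_{(a,b)}(e_a-e_b)=\|e_a-e_b\|,\qquad\phi_{(b,a)}=-\phi_{(a,b)}.$$
To draw an *example at* $w\in\mathcal V$, take $w'\sim Q(w,\cdot)$ and an independent uniform sign $y$, and return $(y\phi_{w'},y)$.

For a hypothesis $h$, put $\bar h(w)=\frac12(h(\phi_w)-h(-\phi_w))$. An example at $w$ satisfies $\mathbb E\,yh(x)=Q\bar h(w)$. The function $\bar h$ is bounded by $1$, and it has mean zero because it changes sign when the coordinates are exchanged. By Chebyshev's inequality, the set
$$A_h=\{w:Q\bar h(w)>\eta\}$$
has density at most $\theta^2/\eta^2$. Fix a rank function $\operatorname{rk}_h$ for this set by Lemma 6.

(2) *An interior point algorithm.* Given $\mathbf t\in[n]^m$, draw a stationary $Q$-walk $w_1,\dots,w_n$. Draw independent examples at $w_{t_1},\dots,w_{t_m}$, and run $\mathcal A$ on them to get $h$. Let $\mathcal T(\mathbf t)$ be the first maximizer of $t\mapsto\operatorname{rk}_h(w_t)$ if the maximum is positive, and $\infty$ otherwise.

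For neighboring inputs, we can use the same walk and the same examples in all but one position. Given the walk, $\mathcal T$ is a function of $h$. Hence $\mathcal T$ is $(\epsilon,\delta)$-differentially private.

Now condition on $h$ and on the part of the walk between the times $\min_it_i$ and $\max_it_i$. By reversibility, both outward continuations are $Q$-walks. By Lemma 6, except with probability $n\omega\le\eta$, every outward step either reaches rank $0$ or strictly lowers the rank. In that event no outside time is a positive maximizer. Therefore
$$\Pr\big\{\mathcal T(\mathbf t)<\infty,\ \mathcal T(\mathbf t)\notin[\min_it_i,\max_it_i]\big\}\le\eta.$$
Let the $t_i$ now be independent and uniform on the set $I$ of Lemma 5. Then
$$\Pr\{\mathcal T(\mathbf t)<\infty\}\le m\delta+2\eta.$$

(3) *The hard distribution.* Given the walk $\mathbf w$, the examples are independent. Their common law $\rho_{\mathbf w}$ is that of an example at $w_t$, with $t$ uniform in $I$. If $\mathcal T=\infty$, the walk avoids $A_h$, so $\int yh\,d\rho_{\mathbf w}\le\eta$. It follows that
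$$\mathbb E\int yh\,d\rho_{\mathbf w}\le m\delta+3\eta.$$

Write $w_1=(a,b)$. The event $d(a,b)<R$ has probability at most $\Delta^R/|V|\le\eta$, and the integral lies in $[-1,1]$. Hence some walk with $d(a,b)\ge R$ has conditional expectation at most $m\delta+5\eta$. Fix this walk and set
$$\rho=\rho_{\mathbf w},\qquad g=e_a-e_b,\qquad f^*=g/\|g\|.$$

Every example has $yx=\phi_{(a',b')}$ with $d(a,a')\le n$ and $d(b,b')\le n$. By (7), the vector $g'=e_{a'}-e_{b'}$ satisfies $\|g-g'\|\le6n$. Thus
$$yg(x)\ge\|g'\|-6n\ge\|g\|-12n.$$
Since $\|g\|\ge\sqrt{\gamma R}/4$, we obtain $yf^*(x)\ge1-48n/\sqrt{\gamma R}\ge1-\eta$. □

**Remark 1** The term $m\delta$ is exact when $m\delta\le1$. With probability $m\delta$, select a uniformly random record $(x,y)$, take a unit vector $f$ maximizing $yf(x)$, and output $\operatorname{sgn}f$. Otherwise output $0$. This algorithm is $(0,\delta)$-differentially private.

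Under the margin condition, $\|(f+f^*)/2\|\ge1-\eta$, so (1) gives $\|f-f^*\|^2\le16\eta/\gamma$. For small $\eta$ the classifier $\operatorname{sgn}f$ makes no error, and the expected correlation is $m\delta$.

## 5 Applications

### 5.1 Differentially private SVM and least squares

Consider the distributions for which some $f\in\mathcal B_\gamma$ with $\|f\|\le2$ has zero hinge risk. By Proposition 1, the SVM (2) with $\lambda=m^{-1/2}$ satisfies, on all of them,
$$\|f_{\mathbf z}-f_{\bar{\mathbf z}}\|_\infty\le\frac2{\gamma\sqrt m},\qquad\mathbb E\,\mathcal E(f_{\mathbf z})\le\frac{4+2/\gamma}{\sqrt m}.$$

Now let a private algorithm output any real function $\hat f$, and let $h$ be its truncation to $[-1,1]$. Then $(1-y\hat f(x))_+\ge1-yh(x)$. The distributions of Theorem 2 belong to the family above when $\eta\le1/2$. Letting $\eta\to0$ gives
$$\sup_\rho\ \mathbb E\,\mathcal E(\hat f)\ge1-m\delta.$$
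For $\delta=0$ this is the risk of the zero function, whatever the values of $m$ and $\epsilon$.

For least squares, use $(\hat f(x)-y)^2\ge1-2yh(x)$. On the distribution of Theorem 2, the private algorithm has expected risk at least $1-2m\delta-2\eta$, while the unit vector $f^*$ has risk at most $\eta^2$.

### 5.2 Coarse embeddings of expanders

A sequence of graphs $G_n$ *embeds coarsely* in a Banach space if there are maps $F_n$ from the graphs into the space, a constant $C$, and a function $\alpha(t)\to\infty$ such that
$$\alpha(d(u,v))\le\|F_n(u)-F_n(v)\|\le C\,d(u,v)$$
for all $n$ and all vertices $u,v$ of $G_n$.

**Theorem 3** *Let $0<\gamma<2$ and $\Delta\ge3$. Every sequence of finite connected $\Delta$-regular graphs with girth tending to infinity embeds coarsely in the uniformly convex space $\mathcal B_\gamma$. In particular, no such sequence is a super-expander, and there are expanders that are not super-expanders.*

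*Proof* Choose $R_n\to\infty$ so slowly that $G_n$ has girth at least $g_0(\gamma,\Delta,R_n)$ for all large $n$. For these $n$, map $u$ to $e_u$ in the component indexed by $(\Delta,R_n,G_n)$. Use constant maps for the remaining $n$. By (7), all the maps are $3$-Lipschitz.

Let $\alpha(t)$ be the infimum of $\|F_n(u)-F_n(v)\|$ over all $n$ and all pairs with $d(u,v)\ge t$. Each graph is finite, so the least index $n$ admitting such a pair tends to infinity with $t$. The lower bound in (7) then gives $\alpha(t)\to\infty$. The graphs of [23] provide the expanders in the last assertion. □

Expanders do not embed coarsely in a space whose unit ball embeds uniformly in Hilbert space [15], nor in a space that is uniformly curved in the sense of [16]. By Theorem 3, uniform convexity implies neither property.

## 6 Results and conclusions

Among Banach spaces of functions with $\gamma$-strongly convex squared norm, the perturbation and generalization bounds of regularized ERM vary continuously with $\gamma$. Private learnability does not. At $\gamma=2$ the Hilbert space mechanisms apply. For every $\gamma<2$ there is a space in which the best worst-case private correlation is $\min\{m\delta,1\}$, even with almost full margin. Hence no mechanism can turn a perturbation bound such as that of [3] into a private learner without using further structure.

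The underlying geometric result is that uniformly convex spaces can contain expanders coarsely. Our construction is qualitative. The girth required in Theorem 1 is very large, and we have not determined how private sample complexity grows with the dimension for a fixed $\gamma<2$.
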